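# A short proof of the asymptotic normality of local Walsh-average regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Zou and Wang (2012) gave the asymptotic conditional bias, variance and normal limit of the degree-$p$ local Walsh-average estimator of the $r$th derivative of a smooth regression function. Their setting is an interior design point, a continuous scale function, and symmetric errors with finite variance and a Lipschitz density. We give a short, self-contained proof under their conditions, with the bandwidth requirement $nh^2\to\infty$ relaxed to $nh\to\infty$. It uses one second-moment bound for the score and the subgradient inequality at finitely many points. No uniform approximation, convexity lemma or limit theorem for U-statistics is needed. As in the original proof, bias and variance refer to the leading terms of a stochastic expansion. The variance, the normal limit and the bias for odd $p-r$ are obtained as published. The published bias for even $p-r$ is incorrect; we give counterexamples and prove the correct formula under the same conditions.

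*AMS subject classifications:* 62G05, 62G08, 62G20.

*Keywords:* Asymptotic normality; Local polynomial regression; Monotone score; Walsh-average regression.

## 1. Introduction

Let $(t_i,y_i)$, $1\le i\le n$, be independent observations from the model

$$Y=m(T)+\sigma(T)\varepsilon. \tag{1}$$

Here $T$ has density $f$, and $\varepsilon$ is independent of $T$, with distribution function $G$, density $g$ and variance one. The quantities to be estimated are $m(t_0)$ and the derivatives $m^{(r)}(t_0)$.

Local least squares [3] is the usual method, but it loses efficiency under heavy tails. Kai et al. [10] addressed this by combining several quantile losses, and Wang et al. [15] by using local ranks. Feng et al. [4] localized the Hodges–Lehmann estimator [7] and obtained the local Walsh-average regression (LWAR) estimator. Their main result, Theorem 1 of [4], describes its asymptotic bias, variance and distribution.

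The proof in [4] approximates three U-statistics separately, relying on a lemma of [15]. It then obtains a uniform quadratic approximation of the loss by a diagonal subsequence argument from [5], and applies the convexity lemma of Pollard [12]. The simplest general route we know is that of Hjort and Pollard [6], which Cattaneo et al. [2] carried over to a different class of kernel-weighted pairwise losses. It still requires a second-order expansion of the loss, control of both the score and the remainder, a passage from pointwise to uniform convergence, and a comparison of minimizers.

The present proof works with the score alone. One variance bound linearizes the score at any deterministic point near the truth. The subgradient inequality at finitely many such points then locates the estimator, with no preliminary proof of consistency or tightness. The bias is read off from a weighted least squares equation.

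Several ingredients are classical. The variance count and the form of the linear term are due to Hoeffding [8]. The inequality we use is Minty's [11], and monotonicity of scores was exploited by Jurečková [9], Brown [1] and Ritov [13]. Our Lemma 3 is a score version of the Basic Corollary of [6], with a direct proof. Centering at the solution of the population problem for fixed bandwidth is also used in [2]. The least squares counterpart of our bias expansion goes back to Ruppert and Wand [14].

One formula in [4], the bias for even $p-r$, is false as printed. We prove a corrected formula in its place, without adding assumptions.

Section 2 states the theorem and explains the correction. Section 3 contains concluding remarks, and Appendix A gives the proofs.

## 2. Local $p$-polynomial Walsh-average regression

### 2.1. The estimation procedure

Let $K$ be a bounded symmetric density with compact support and let $h=h_n>0$. Put $u_i=(t_i-t_0)/h$ and $K_i=K(u_i)$. Let $(\hat b_0,\dots,\hat b_p)$ be any measurable minimizer of

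$$\sum_{i\le j}K_iK_j\,|R_i+R_j|,\qquad R_i=y_i-\sum_{k=0}^p b_k(t_i-t_0)^k. \tag{2}$$

The LWAR estimators are $\hat m^{(r)}(t_0)=r!\,\hat b_r$ for $0\le r\le p$.

### 2.2. Asymptotic properties

We work under the conditions of [4].

- **(C1)** Near $t_0$, the function $m$ is $p+2$ times continuously differentiable.
- **(C2)** Near $t_0$, the density $f$ is positive and differentiable.
- **(C3)** Near $t_0$, the positive function $\sigma$ is continuous.
- **(C4)** The density $g$ is symmetric, positive and Lipschitz.

Write $f_0=f(t_0)$, $\sigma_0=\sigma(t_0)$, $\alpha_k=m^{(k)}(t_0)/k!$, $\tau=\int g^2$ and $\varphi=2G-1$. Let $\mathcal T$ be the $\sigma$-field generated by $t_1,\dots,t_n$, and let $e_k$ be the $k$th unit vector.

Let $U$ have density $K$. Put $\mu_k=EU^k$, $z(u)=(1,u,\dots,u^p)^\top$, $z_i=z(u_i)$ and $\boldsymbol\mu=Ez(U)$. The matrices and vectors of [4] can be written as

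$$S=E[\{z(U)+\boldsymbol\mu\}z(U)^\top],\qquad S^*=\int K^2(u)\{z(u)+\boldsymbol\mu\}\{z(u)+\boldsymbol\mu\}^\top du,$$

$$c_p=E[\{z(U)+\boldsymbol\mu\}U^{p+1}],\qquad \tilde c_p=E[\{z(U)+\boldsymbol\mu\}U^{p+2}].$$

Both matrices are symmetric and positive definite, because a nonzero polynomial has finitely many roots. For the even case we also need

$$q(u)=u^{p+1}-z(u)^\top S^{-1}c_p,\qquad \lambda_h(u)=\frac{f'(t_0)}{f_0}hu-\frac{\sigma(t_0+hu)-\sigma_0}{2\sigma_0},$$

$$d_h=E[\{z(U)+\boldsymbol\mu\}q(U)\lambda_h(U)],\qquad \omega_h=h+\sup_{u\in\operatorname{supp}K}|\sigma(t_0+hu)-\sigma_0|.$$

Note that $\omega_h\to0$ and $d_h=O(\omega_h)$. Finally, let $\xi_i=K_i(z_i+\boldsymbol\mu)\varphi(\varepsilon_i)$.

**Theorem 1.** *Let $t_0$ be interior to the support of $f$, let (C1)–(C4) hold, and let $h\to0$ and $nh\to\infty$. For $0\le r\le p$ there is a non-random $B_r=B_r(h)$ such that*

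$$\hat m^{(r)}(t_0)-m^{(r)}(t_0)=B_r+\Lambda_r+o_p\{(nh^{1+2r})^{-1/2}\}, \tag{3}$$

*where*

$$\Lambda_r=\frac{r!\,\sigma_0}{2\tau f_0\,nh^{1+r}}\,e_{r+1}^\top S^{-1}\sum_{i=1}^n\xi_i,\qquad E(\Lambda_r\mid\mathcal T)=0.$$

*Moreover, the following hold.*

*(i) The asymptotic conditional variance is*

$$\operatorname{var}(\Lambda_r\mid\mathcal T)=\frac{v_r+o_p(1)}{nh^{1+2r}},\qquad v_r=e_{r+1}^\top S^{-1}S^*S^{-1}e_{r+1}\,\frac{r!^2\sigma_0^2}{12\tau^2f_0}.$$

*(ii) For odd $p-r$, the asymptotic conditional bias is*

$$B_r=e_{r+1}^\top S^{-1}c_p\,\frac{r!}{(p+1)!}\,m^{(p+1)}(t_0)\,h^{p+1-r}+o(h^{p+1-r}).$$

*For even $p-r$, it is*

$$B_r=r!\,e_{r+1}^\top S^{-1}(\alpha_{p+2}h\,\tilde c_p+\alpha_{p+1}d_h)\,h^{p+1-r}+o(\omega_hh^{p+1-r}).$$

*(iii) Conditionally on $\mathcal T$,*

$$\sqrt{nh^{1+2r}}\,\{\hat m^{(r)}(t_0)-m^{(r)}(t_0)-B_r\}\to N(0,v_r).$$

*That is, the supremum distance between the conditional distribution function and its limit tends to zero in probability.*

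**Corollary 1.** *Suppose in addition that $\sigma$ is differentiable at $t_0$, and put $d=E[\{z(U)+\boldsymbol\mu\}Uq(U)]$. For even $p-r$,*

$$B_r=r!\,e_{r+1}^\top S^{-1}\left[\alpha_{p+2}\tilde c_p+\alpha_{p+1}\left\{\frac{f'(t_0)}{f_0}-\frac{\sigma'(t_0)}{2\sigma_0}\right\}d\right]h^{p+2-r}+o(h^{p+2-r}).$$

**Remark 1.** The asymptotic bias and variance are those of the leading terms in (3). This is also their meaning in the proof in [4], where they are read off from the expansion (A.1) of that paper. Neither proof treats the exact finite-sample moments of the estimator.

### 2.3. The bias when $p-r$ is even

For even $p-r$, Theorem 1(ii) of [4] gives the bias as

$$e_{r+1}^\top S^{-1}\tilde c_p\,\frac{r!}{(p+1)!}\left[m^{(p+2)}(t_0)+(p+2)m^{(p+1)}(t_0)\frac{f'(t_0)}{f_0}\right]h^{p+2-r}+o_p(h^{p+2-r}). \tag{4}$$

Take $t_0=0$, normal errors, $p\le1$ and $h=n^{-1/8}$. All the hypotheses of [4] hold in the examples below. The stochastic terms in (3) are $o_p(h^{p+2-r})$, so any centering for which (iii) holds must equal $B_r+o_p(h^{p+2-r})$. Theorem 1 gives the following values of $B_r$.

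(a) Let $p=r=0$ and $m(t)=t^2$, with $f$ and $\sigma$ constant near $0$. Then $B_0\sim\mu_2h^2$, whereas (4) gives $2\mu_2h^2$. Replacing $(p+1)!$ by $(p+2)!$ in (4) repairs this example, but not the next two.

(b) Let $p=r=1$ and $m(t)=t^2$, with $\sigma$ constant and $f'(0)\ne0$. Then $q(u)=u^2-\mu_2$ and $B_1\sim(\mu_4-\mu_2^2)h^2f'(0)/(\mu_2f_0)$. The repaired version of (4) has $\mu_4$ in place of $\mu_4-\mu_2^2$.

(c) Let $p=r=0$ and $m(t)=t$. Near $0$, let $f$ be constant and $\sigma(t)=1+\operatorname{sgn}(t)|t|^\gamma$ with $0<\gamma\le1$. Then $B_0\sim-\frac12h^{1+\gamma}E|U|^{1+\gamma}$, whereas (4) is $o_p(h^2)$. Thus under (C3) alone the bias need not even be $O(h^{p+2-r})$.

The efficiency comparisons in [4] use only $(p,r)=(1,0)$ and $(2,1)$, so this correction does not affect them.

## 3. Discussion

The Lipschitz condition on $g$ and the moment condition on $\varepsilon$ are needed only for the bias when $p-r$ is even. The rest of the proof requires only that $g$ be symmetric, bounded and continuous. It therefore also covers Cauchy errors, with $\sigma$ read as a scale function.

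No upper bound on the bandwidth is imposed beyond $h\to0$, because we linearize at an exact zero of the mean score. If $p-r$ is odd and $nh^{2p+3}=O(1)$, then $B_r$ in (iii) may be replaced by its leading term.

## Appendix A. Proofs of theorems

Throughout, $N=nh$, the variables $U,V$ are independent with density $K$, and $Z=z(U)+z(V)$. Thus $EZZ^\top=2S$. Order symbols are uniform over $u,v\in\operatorname{supp}K$.

Use the parameter $\theta=(h^k(b_k-\alpha_k))_{0\le k\le p}$, and let $\hat\theta$ correspond to the estimator. Then

$$\hat m^{(r)}(t_0)-m^{(r)}(t_0)=r!\,h^{-r}e_{r+1}^\top\hat\theta.$$

Put

$$\Delta(u)=m(t_0+hu)-\sum_{k=0}^p\alpha_k(hu)^k=\alpha_{p+1}(hu)^{p+1}+\alpha_{p+2}(hu)^{p+2}+o(h^{p+2}),$$

$$x_\theta(u,v)=\Delta(u)+\Delta(v)-\{z(u)+z(v)\}^\top\theta,$$

so that $R_i+R_j=\sigma(t_i)\varepsilon_i+\sigma(t_j)\varepsilon_j+x_\theta(u_i,u_j)$. The score is

$$\Psi_n(\theta)=\frac1{n(n-1)h^2}\sum_{i\le j}\psi_{ij}(\theta),\qquad \psi_{ij}(\theta)=K_iK_j(z_i+z_j)\operatorname{sgn}(R_i+R_j).$$

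A positive multiple of $-\Psi_n(\theta)$ is a subgradient at $\theta$ of the convex loss (2). Since $\hat\theta$ minimizes that loss,

$$\Psi_n(\theta)^\top(\hat\theta-\theta)\ge0\quad\text{for every }\theta. \tag{A.1}$$

The density of $a\varepsilon_1+b\varepsilon_2$, for $a,b>0$, is

$$\kappa(a,b,y)=b^{-1}E\,g\{(y-a\varepsilon)/b\}.$$

It is even in $y$ and symmetric in $(a,b)$, and $\kappa(a,a,0)=\tau/a$. It is jointly continuous because $g$ is bounded and continuous. By evenness, $E\operatorname{sgn}(a\varepsilon_1+b\varepsilon_2+x)=2\int_0^x\kappa(a,b,y)\,dy$. The mean of the off-diagonal part of $\Psi_n(\theta)$ is therefore

$$M(\theta)=\frac{E\psi_{12}(\theta)}{2h^2}=E\left[Z\int_0^{x_\theta(U,V)}w_h(U,V,y)\,dy\right], \tag{A.2}$$

where

$$w_h(u,v,y)=f(t_0+hu)f(t_0+hv)\,\kappa\{\sigma(t_0+hu),\sigma(t_0+hv),y\}.$$

As $(h,y)\to0$, we have $w_h\to w_0=f_0^2\tau/\sigma_0$. Put $H=2w_0S$.

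**Lemma 1.** *As $(h,\theta,\tilde\theta)\to0$,*

$$M(\theta)-M(\tilde\theta)=-H(\theta-\tilde\theta)+o(\|\theta-\tilde\theta\|).$$

*For small $h$, the function $M$ has a zero $\theta_h=O(h^{p+1})$.*

**Proof.** The first claim follows from (A.2), since $x_\theta-x_{\tilde\theta}=-Z^\top(\theta-\tilde\theta)$ and $w_h\to w_0$. Hence, for small $h$, the map $\theta\mapsto\theta+H^{-1}M(\theta)$ is $\frac12$-Lipschitz on a fixed ball about $0$. It moves the origin by $\|H^{-1}M(0)\|=O(h^{p+1})$, so it is a contraction of the closed ball of radius $2\|H^{-1}M(0)\|$ into itself. Its fixed point is $\theta_h$. $\square$

**Lemma 2.** *For every deterministic sequence $\theta_n\to0$,*

$$\Psi_n(\theta_n)=M(\theta_n)+\frac{f_0}{N}\sum_{i=1}^n\xi_i+o_p(N^{-1/2}).$$

**Proof.** Put $D_i=(t_i,\varepsilon_i)$ and $\zeta_{ij}=\psi_{ij}(\theta_n)-hf_0(\xi_i+\xi_j)$. Since $E\xi_i=0$, the remainder is exactly

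$$\frac1{n(n-1)h^2}\Big\{\sum_i\psi_{ii}(\theta_n)+\sum_{i<j}(\zeta_{ij}-E\zeta_{ij})\Big\}.$$

As $P(K_1\ne0)=O(h)$, the first sum is $O_p(N)$ and $E\|\zeta_{12}\|^2=O(h^2)$.

The function $\varphi$ is continuous with limits at $\pm\infty$, so $\sup_y|\varphi(cy+x)-\varphi(y)|\to0$ as $(c,x)\to(1,0)$. Integrating out $D_2$ therefore gives, uniformly in $D_1$,

$$\begin{aligned}E\{\psi_{12}(\theta_n)\mid D_1\}&=hK_1\int K(v)f(t_0+hv)\{z_1+z(v)\}\,\varphi\!\left(\frac{\sigma(t_1)\varepsilon_1+x_{\theta_n}(u_1,v)}{\sigma(t_0+hv)}\right)dv\\&=hf_0\xi_1+o(h)K_1.\end{aligned}$$

Thus $E\|E(\zeta_{12}\mid D_1)\|^2=o(h^3)$.

Terms $\zeta_{ij}$ with disjoint index pairs are independent. Two terms sharing exactly one index are conditionally independent given the shared observation. Consequently

$$E\Big\|\sum_{i<j}(\zeta_{ij}-E\zeta_{ij})\Big\|^2\le n^2E\|\zeta_{12}\|^2+n^3E\|E(\zeta_{12}\mid D_1)\|^2=O(N^2)+o(N^3).$$

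Both sums are thus $o_p(N^{3/2})$, while $n(n-1)h^2\sim N^2$. $\square$

**Lemma 3.** *Let $\hat s_n$, $W_n$ and $\Phi_n(s)$, $s\in\mathbb R^{p+1}$, be random vectors with $W_n=O_p(1)$. Suppose that, for each fixed $s$,*

$$\Phi_n(s)^\top(\hat s_n-s)\ge0\qquad\text{and}\qquad\Phi_n(s)=H(W_n-s)+o_p(1).$$

*Then $\hat s_n-W_n=o_p(1)$.*

**Proof.** In this proof, use the inner product $\langle a,b\rangle=a^\top Hb$ and its norm. Fix $\eta,C>0$, and let $F$ be a finite $\eta$-net of the ball $\|s\|\le C+4\eta$. Consider the event

$$\|W_n\|\le C,\qquad\max_{s\in F}\|H^{-1}\Phi_n(s)-(W_n-s)\|\le\eta.$$

Suppose that on this event $\hat s_n-W_n=\ell v$, with $\|v\|=1$ and $\ell>7\eta$. Choose $s\in F$ of the form $s=W_n+4\eta v+a$ with $\|a\|\le\eta$. Then $-H^{-1}\Phi_n(s)=4\eta v+b$ with $\|b\|\le2\eta$, and

$$0\ge-\Phi_n(s)^\top(\hat s_n-s)=\langle4\eta v+b,\,(\ell-4\eta)v-a\rangle\ge2\eta(\ell-4\eta)-6\eta^2>0,$$

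a contradiction. Since $F$ is finite, it follows that

$$\limsup_nP(\|\hat s_n-W_n\|>7\eta)\le\limsup_nP(\|W_n\|>C).$$

Let $C\to\infty$. $\square$

**Proof of Theorem 1.** Set

$$\hat s_n=\sqrt N(\hat\theta-\theta_h),\qquad\Phi_n(s)=\sqrt N\,\Psi_n(\theta_h+s/\sqrt N),\qquad W_n=\frac{f_0}{\sqrt N}H^{-1}\sum_{i=1}^n\xi_i.$$

Here $E\|W_n\|^2=O(1)$. The first displayed hypothesis of Lemma 3 is (A.1), and the second follows from Lemmas 1 and 2. Hence $\hat s_n=W_n+o_p(1)$. This is (3), with $B_r=r!\,h^{-r}e_{r+1}^\top\theta_h$.

*Parts (i) and (iii).* The variables $\varphi(\varepsilon_i)$ are uniform on $(-1,1)$ and independent of $\mathcal T$. Given $\mathcal T$, the summands of $W_n$ are therefore independent, centered and uniformly $O(N^{-1/2})$, and

$$\operatorname{var}(W_n\mid\mathcal T)=\frac{\sigma_0^2}{12\tau^2f_0^2}\,S^{-1}\Big\{\frac1N\sum_iK_i^2(z_i+\boldsymbol\mu)(z_i+\boldsymbol\mu)^\top\Big\}S^{-1}.$$

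The matrix in braces has mean $f_0S^*+o(1)$ and entries of variance $O(1/N)$. This proves (i).

Every subsequence has a further subsequence along which this matrix converges almost surely. Along it, Lindeberg's theorem applies to $W_n$ for almost every design. Also, for each $\eta>0$, the probability $P(\|\hat s_n-W_n\|>\eta\mid\mathcal T)$ tends to zero in probability, because its expectation tends to zero. Since $v_r>0$, part (iii) follows.

*Part (ii).* Write $x=x_{\theta_h}(U,V)$, which is $O(h^{p+1})$, and define

$$\rho=w_0^{-1}\int_0^1w_h(U,V,sx)\,ds-1=o(1).$$

By (A.2), the equation $M(\theta_h)=0$ is the weighted normal equation $E[Zx(1+\rho)]=0$. Substituting the definition of $x$ into $E[Zx]$ gives

$$S\theta_h=\alpha_{p+1}h^{p+1}c_p+\alpha_{p+2}h^{p+2}\tilde c_p+\tfrac12E[Zx\rho]+o(h^{p+2}). \tag{A.3}$$

In particular, $\theta_h=\alpha_{p+1}h^{p+1}S^{-1}c_p+o(h^{p+1})$. This proves the odd case, and it also shows that

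$$x=\alpha_{p+1}h^{p+1}\{q(U)+q(V)\}+o(h^{p+1}). \tag{A.4}$$

Now let $p-r$ be even. Index coordinates by $0,\dots,p$. By the symmetry of $K$, the matrix $S$ does not couple even and odd coordinates, and the $l$th coordinate of $c_p$ vanishes whenever $p-l$ is even. So $e_{r+1}^\top S^{-1}c_p=0$, and it remains to evaluate $E[Zx\rho]$.

Being Lipschitz, $g$ is almost surely differentiable at $-\varepsilon$. Near $(\sigma_0,\sigma_0,0)$, the function $(a,b,y)\mapsto g\{(y-a\varepsilon)/b\}$ has Lipschitz constant $O(1+|\varepsilon|)$, which is integrable. By dominated convergence, $\kappa$ is differentiable at $(\sigma_0,\sigma_0,0)$.

At that point, evenness gives $\partial_y\kappa=0$. Symmetry and the identity $\kappa(a,a,0)=\tau/a$ give $\partial_a\kappa=\partial_b\kappa=-\tau/(2\sigma_0^2)$. Together with (C2) and $x=O(h)$, this yields

$$\rho=\lambda_h(U)+\lambda_h(V)+o(\omega_h). \tag{A.5}$$

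By the definition of $q$, we have $E[\{z(U)+\boldsymbol\mu\}q(U)]=0$. The first coordinate gives $Eq(U)=0$, and then $E[z(U)q(U)]=0$. Thus $E[Zq(U)\lambda_h(V)]=0$, while $E[Zq(U)\lambda_h(U)]=d_h$. By (A.4), (A.5) and symmetry in $(U,V)$,

$$\tfrac12E[Zx\rho]=\alpha_{p+1}h^{p+1}d_h+o(\omega_hh^{p+1}).$$

Inserting this in (A.3) proves the even case. $\square$

**Proof of Corollary 1.** Under the additional hypothesis, $\omega_h=O(h)$ and

$$\lambda_h(u)=hu\left\{\frac{f'(t_0)}{f_0}-\frac{\sigma'(t_0)}{2\sigma_0}\right\}+o(h).$$

Substitute this into $d_h$ in Theorem 1(ii). $\square$
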